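# EXACT SLEWING OF A KELVIN–VOIGT BEAM BY MEANS OF THE CENTRIFUGAL TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an Euler–Bernoulli beam with Kelvin–Voigt damping, clamped to a hub whose angular acceleration is the only control. The model contains the centrifugal term $\Omega^2w$ and no geometric stiffening. Without the centrifugal term, the spectrum has a finite accumulation point and no nontrivial rest-to-rest maneuver exists.

We prove that this term restores exact controllability. Among states in which the hub is stationary, we identify a Banach space containing every state reachable from rest by a square integrable control. The system is locally exactly controllable at rest in this space, in arbitrarily short time and with arbitrarily small controls. We also determine exactly which static deformations can be brought to rest.

Under any positive bound on the control, the beam can be turned from rest to rest through any angle in finite time. The minimum-time slewing problem therefore has a solution, and the optimal times of its modal truncations and relaxations converge to its value. For the linear model and a nonzero angle, they tend to infinity.

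# CHAPTER 1. INTRODUCTION

## 1.1 BACKGROUND

A flexible arm or antenna that has been turned to a new heading should not be left vibrating. In his thesis on optimal control of evolution equations, Baker [Bak.1, Sections 2.1 and A2.2] modeled this task by a beam of length $l$ and density $m$, with a tip mass $m_0\ge0$:

$$
\begin{gathered}
m\,(w_{tt}-\Omega^2w+xu)+EI(1+\kappa\partial_t)w_{xxxx}=0,\qquad \Theta'=\Omega,\quad \Omega'=u,\\
w=w_x=0\quad\text{at }x=0,\\
(1+\kappa\partial_t)w_{xx}=0,\quad m_0(w_{tt}-\Omega^2w+lu)=EI(1+\kappa\partial_t)w_{xxx}\quad\text{at }x=l.
\end{gathered}\tag{1.1.1}
$$

Here $w$ is the deflection, $\Theta$ is the hub angle, $u$ is proportional to the torque, and $\kappa>0$ is the Kelvin–Voigt constant. His first problem is to turn the beam through a given angle, from rest to rest, in minimum time and with bounded torque. He computed solutions after discretizing the beam and relaxing the terminal conditions. The computations he displays omit $\Omega^2w$, and he reports similar results when it is kept.

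This leaves open whether the original problem has any feasible control, and hence whether the computed times approximate a finite number. We show that the answer depends on the omitted term.

## 1.2 EARLIER WORK

**LINEAR MODELS:**

Exact transfers are known for beams without Kelvin–Voigt damping [Kra.1, Cha.1], including beams with square-root damping [Avd.1]. With Kelvin–Voigt damping, one branch of eigenvalues converges to $-1/\kappa$. The resulting loss of controllability was observed by Russell [Rus.1] for beams and by Leugering and Schmidt [Leu.1] for plates. Rosier and Rouchon [Ros.1] showed that the corresponding wave equation is not even spectrally controllable from the boundary. The known remedies are to act on the whole body or to move the actuator through it [Mar.1, Cha.2].

**NONLINEAR TERMS:**

Coron and Crépeau [Cor.1] used a cubic term to recover a direction missed by a linearization. Bournissou [Bou.1] recovered one complex direction in this way for a Schrödinger equation with scalar input.

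The closest result to ours is Theorem 6 of Beauchard and Marbach [Bea.1]. They construct a nonlinearity for a scalar-input heat equation which recovers infinitely many lost directions, with controls in a negative Sobolev space. Their lost modes have well separated eigenvalues and are orthogonal to the input.

In (1.1.1) the nonlinearity is prescribed by the mechanics, and the obstruction is the accumulation of the spectrum. To our knowledge, such an obstruction has not previously been removed by a nonlinear term with one scalar input.

We borrow three ideas. The first is to use sparse oscillations whose amplitudes are square roots of the desired coefficients [Bea.1]. The second is to act around an auxiliary motion, as in Coron's return method [Cor.2]. The third is to apply differential operators of infinite order to Gevrey functions [Lar.1].

## 1.3 SUMMARY AND CONTRIBUTIONS

All results hold under Assumption 2.1.1, which is verified for (1.1.1) in the Appendix. The hub is stationary at the beginning and end of each exact maneuver.

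**Chapter 2:** We separate the slow and fast modes and define the state spaces.

**Chapter 3:** We isolate the leading cubic term of the final state. We deduce that the larger of our two spaces contains all states reachable from rest.

**Chapter 4:** We construct controls whose linear effect is negligible and whose cubic effect is prescribed, up to a small error.

**Chapter 5:** We prove small-time local exact controllability (Theorem 5.1.1). Controls of size $\varepsilon$ suffice in a ball of radius $\varepsilon^3/|\log\varepsilon|^2$, and for square integrable controls the exponent 3 is optimal. We then treat large states in long time, static deformations, and the minimum-time problem.

# CHAPTER 2. ABSTRACT FORMULATION

## 2.1 SLOW AND FAST MODES

We consider the system

$$w''+\kappa Aw'+Aw-\Omega^2w=-ub,\qquad \Theta'=\Omega,\quad\Omega'=u,\quad \Omega(0)=0,\tag{2.1.1}$$

in a real Hilbert space $H$.

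**Assumption 2.1.1:**

(i) $A$ is self-adjoint, with an orthonormal basis of eigenvectors $\varphi_n$ and eigenvalues $0<\lambda_1<\lambda_2<\cdots$.

(ii) $\inf_n\lambda_n/n^4>0$.

(iii) $b\in H$, and $b_n\triangleq\langle b,\varphi_n\rangle\ne0$ for all $n$. ■

For $u\in L^2(0,T)$, solutions are mild solutions in the energy space $D(A^{1/2})\times H$. The system is *at rest* when $w=w'=0$ and $\Omega=0$. The *linear model* is (2.1.1) without the term $\Omega^2w$.

Measuring time in units of $\kappa$ replaces $A$ by $\kappa^2A$ and lets us take $\kappa=1$. With $w=-\sum b_ny_n\varphi_n$ and $V\triangleq\Omega^2$, the equation becomes

$$y_n''+\lambda_n(y_n'+y_n)=u+Vy_n.\tag{2.1.2}$$

If $u$ converges weakly in $L^2$, then $\Omega$ converges uniformly. Hence so do $\Theta$ and each $y_n$ and $y_n'$. We call this property *weak continuity*.

Let $n_0$ be the number of $\lambda_n\le9/2$. For $n>n_0$, the polynomial $\zeta^2-\lambda_n\zeta+\lambda_n$ has roots

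$$\rho_n>3,\qquad r_n=\rho_n/(\rho_n-1)\in(1,3/2).$$

We have $\inf\rho_n/n^4>0$ and $r_n\downarrow1$. Sequences are indexed by $n>n_0$ and are multiplied termwise. We define

$$J\triangleq1/\rho,\qquad g\triangleq1/(\rho-r),\qquad \alpha\triangleq y'+\rho y,\qquad\beta\triangleq y'+ry.$$

Then

$$\alpha'=-r\alpha+u+Vy,\qquad\beta'=-\rho\beta+u+Vy,\qquad y=g(\alpha-\beta).\tag{2.1.3}$$

A state with $\Omega=0$ is written $x=(x_{\rm low},\alpha,\beta)$, where $x_{\rm low}$ consists of $\Theta$ and $(y_n,y_n')_{n\le n_0}$. We call $\alpha$ its *slow part* and $\beta$ its *fast part*.

Fix $T>0$, and let

$$\hat u(\zeta)\triangleq\int_0^Te^{-\zeta(T-t)}u(t)\,dt.$$

For $\int u=0$, let $Lu$ be the state of the linear model at time $T$, starting from $x=0$. Its slow and fast parts are $\hat u(r)$ and $\hat u(\rho)$. The classical obstruction [Rus.1, Ros.1] takes the following form.

**Lemma 2.1.2:** If $u\in L^2(0,T)$ steers the linear model between two states with finitely many nonzero modes, then $u=0$.

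**Proof:** The entire function $\hat u$ vanishes at all but finitely many $r_n$, and these points accumulate at 1. ■

## 2.2 SEQUENCE SPACES

Let $\gamma\in\{0,2/5\}$ and $\langle\xi\rangle\triangleq(1+\xi^2)^{1/2}$. Unless stated otherwise, constants $C$ depend only on $A$ and $T$. We define the sequences

$$k_\zeta\triangleq\frac1{\rho-\zeta},\qquad e_\xi\triangleq\frac{\rho}{\rho^2+\xi^2}=\frac{k_{i\xi}+k_{-i\xi}}2\quad(\xi\in\mathbb R),$$

and the complex Banach spaces

$$R\triangleq\Big\{\int_0^\infty e^{-\rho s}f(s)\,ds\ \Big|\ f\in L^2(0,\infty)\Big\},\qquad
W=W_\gamma\triangleq\Big\{\int e_\xi\,d\mu(\xi)\ \Big|\ \int\langle\xi\rangle^\gamma d|\mu|<\infty\Big\}.$$

In each case the norm is the infimum over all representations. A space such as $JR$ carries the norm transported from $R$.

By the Paley–Wiener theorem, $R$ consists of the restrictions to $\{\rho_n\}$ of functions in the Hardy space $\mathcal H^2$ of the right half-plane. Its elements are $O(\rho_n^{-1/2})$. Multiplication by $e^{-\rho t}$ is a strongly continuous contraction semigroup on $R$, since it is induced by a shift of $f$.

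**Lemma 2.2.1:** For real $\xi,\eta$ the following hold.

(i) $\|k_{i\xi}\|_R\le C\langle\xi\rangle^{-3/8}$.

(ii) $\|k_{i\xi}-k_{i\eta}\|_W\le C|\xi-\eta|(\langle\xi\rangle+\langle\eta\rangle)^{\gamma-3/4}$.

(iii) $JR\subset W\subset R$ and $R\cdot R\subset W_0$, continuously.

(iv) $R$ contains all finitely supported sequences, and all $k_\zeta$ with $\operatorname{Re}\zeta\ge0$ and $\zeta\notin\{\rho_n\}$.

**Proof:** We use the Blaschke product and its standard kernels,

$$B(s)\triangleq\prod_n\frac{\rho_n-s}{\rho_n+s},\qquad K_\zeta(s)\triangleq\frac{1-B(s)/B(\zeta)}{s-\zeta}.$$

The function $K_\zeta\in\mathcal H^2$ restricts to $k_\zeta$. The function $B(s)/(s-\rho_n)\in\mathcal H^2$ restricts to a sequence with exactly one nonzero term. This proves (iv).

Splitting the sum at $n=\langle\eta\rangle^{1/4}$, we find

$$|B'(i\eta)|=\sum_n\frac{2\rho_n}{\rho_n^2+\eta^2}\le C\langle\eta\rangle^{-3/4}.$$

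For $0<\theta<1$, the mean of $\langle\cdot\rangle^{-\theta}$ between $\xi$ and $\eta$ is at most $C_\theta(\langle\xi\rangle+\langle\eta\rangle)^{-\theta}$. Since $|B|=1$ on the imaginary axis,

$$|K_{i\xi}(i\eta)|\le C\min\{\langle\xi\rangle^{-3/4},|\eta-\xi|^{-1}\},\qquad
\int\langle\eta\rangle^\gamma|K_{i\xi}(i\eta)|^2d\eta\le C\langle\xi\rangle^{\gamma-3/4}.$$

The case $\gamma=0$ gives (i), and (i) gives $W\subset R$.

A function $G\in\mathcal H^1$ is the Poisson integral of its boundary values, that is, $G(\rho)=\pi^{-1}\int e_\eta G(i\eta)\,d\eta$. We apply this three times. A product of two $\mathcal H^2$ functions gives $R\cdot R\subset W_0$. The product of $K_0$ with an $\mathcal H^2$ function gives $JR\subset W$, because $\langle\eta\rangle^{\gamma-1}\in L^2$. Finally, $K_{i\xi}^2$ gives $\|k_{i\xi}^2\|_W\le C\langle\xi\rangle^{\gamma-3/4}$. Integrating $\partial_\xi k_{i\xi}=ik_{i\xi}^2$ now proves (ii). ■

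We define

$$S\triangleq\operatorname{span}\{1,J,J^2\}\oplus J^2W,\qquad S^\flat\triangleq\operatorname{span}\{1,J,J^2\}\oplus J^2R,\qquad R_1\triangleq\operatorname{span}\{1\}\oplus R.$$

By Lemma 2.2.1 and the identity $J=e_0$, these are Banach algebras, up to equivalence of norms, and

$$J^3R_1\subset JS^\flat\subset S\subset S^\flat\subset R_1.\tag{2.2.1}$$

An element of $S$ with zero constant term belongs to $JR_1$. For $\zeta$ as in (iv), the identity $k_\zeta=J+\zeta J^2+\zeta^2J^3(1+\zeta k_\zeta)$ shows that $k_\zeta\in S$. In particular, $S$ contains

$$r=1+k_1\qquad\text{and}\qquad g=J(1+k_2).$$

**Lemma 2.2.2:**

(i) Let $M\ge2$ be at distance at least $1/2$ from every $\rho_n$. Let $E$ be analytic on $\operatorname{Re}\zeta\ge M$, with $|E(\zeta)|\le|\zeta|^{-5}$. Then the sequence equal to $E(\rho_n)$ for $\rho_n>M$, and to zero otherwise, has norm at most $\exp(CM^{1/4}\log M)$ in $S$.

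(ii) $\|e^{-rt}\|_S+\|e^{-\rho t}\|_R\to0$ as $t\to\infty$.

**Proof:** Suppose that $\operatorname{Re}\zeta\ge2$ and that $\zeta$ is at distance at least $1/2$ from every $\rho_n$. Estimating $K_\zeta$ on the imaginary axis gives $\|k_\zeta\|_R\le C/|B(\zeta)|$.

At most $C|\zeta|^{1/4}$ factors of $B(\zeta)$ have $\rho_n\le2|\zeta|$, and each has modulus at least $1/(6|\zeta|)$. Each remaining factor has modulus at least $\exp(-3|\zeta|/\rho_n)$, and the sum of the corresponding $1/\rho_n$ is at most $C|\zeta|^{-3/4}$. Thus

$$1/|B(\zeta)|\le\exp(C|\zeta|^{1/4}\log|\zeta|).\tag{2.2.2}$$

(i) By Cauchy's formula, the sequence equals

$$\frac{J^3}{2\pi}\int_{\mathbb R}\zeta^3E(\zeta)\,k_\zeta\,d\eta,\qquad\zeta=M+i\eta.$$

Factor by factor, $|B(M+i\eta)|\ge|B(M)|$. The bound follows from (2.2.1) and (2.2.2).

(ii) We have $e^{-rt}=e^{-t}e^{-tk_1}$. Expand $e^{-t/(\zeta-1)}$ in powers of $t/(\zeta-1)$ up to degree four. On $\operatorname{Re}\zeta\ge2$ the remainder is at most $Ct^5|\zeta|^{-5}$. Part (i) with $M=2$ gives $\|e^{-rt}\|_S\le C(1+t)^5e^{-t}$.

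Next, write $e^{-\rho t}$ as a Cauchy integral over the boundary of the sector $|\arg(\zeta-2)|<\pi/4$. By (2.2.2), $\|e^{-\rho t}\|_R\le Ce^{-t}$ for $t\ge1$. ■

## 2.3 STATE SPACES

We treat two cases together. The first gives the sharp space, and the second will give bounded controls.

| | $\gamma$ | Fast space $F$ | Auxiliary controls $U$ |
|---|---|---|---|
| Case I | $0$ | $R$ | $u\in L^2(0,T)$, $\int u=0$ |
| Case II | $2/5$ | $JR$ | $u\in H_0^1(0,T)$, $\int u=0$ |

The state space $X$, written $X_{\rm I}$ or $X_{\rm II}$ when the case matters, consists of the real elements of

$$\mathbb R^{2n_0+1}\times S\times F.$$

It does not depend on $T$. Its elements have finite energy, since $y_n=O(\rho_n^{-1})$ and $y_n'=O(\rho_n^{-1/2})$. All states with finitely many nonzero modes belong to $X_{\rm II}\subset X_{\rm I}$.

The operator $L:U\to X$ is bounded. For the slow part this holds because $e^{-rt}$ is continuous in $S$. For the fast part in Case II, we use $\widehat{u'}(\zeta)=-\zeta\hat u(\zeta)$.

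# CHAPTER 3. EXPANSION OF THE FINAL STATE

## 3.1 THE CUBIC FORM

Functions on $[0,T]$ are extended by zero, and we write $f(t)=\int\tilde f(\xi)e^{i\xi t}d\xi$. For $f\in L^2(0,T)$, let

$$\beta_f(t)\triangleq\int_0^te^{-\rho(t-\tau)}f(\tau)\,d\tau=\int\tilde f(\xi)\,k_{-i\xi}\,e^{i\xi t}d\xi.\tag{3.1.1}$$

This is continuous in $R$, with norm at most $\|f\|_2$. We define

$$Q(f_0,f_1,f_2)\triangleq\frac12\int_0^Tf_0\,(f_1\beta_{f_2}+f_2\beta_{f_1})\,dt.$$

With $q(\xi_1,\xi_2)\triangleq(k_{-i\xi_1}+k_{-i\xi_2})/2$, Parseval's formula gives, for $f_0\in H^1_0(0,T)$,

$$Q(f_0,f_1,f_2)=2\pi\iint\tilde f_0(-\xi_1-\xi_2)\tilde f_1(\xi_1)\tilde f_2(\xi_2)\,q(\xi_1,\xi_2)\,d\xi_1d\xi_2.\tag{3.1.2}$$

**Lemma 3.1.1:** We have

$$\|q(\xi_1,\xi_2)-e_\xi\|_W\le C(|\xi_1-\xi|+|\xi_2+\xi|)\langle\xi\rangle^{\gamma-3/4},\tag{3.1.3}$$

$$\|q(\xi_1,\xi_2)\|_W\le C\langle\xi_1\rangle^{\gamma/2}\langle\xi_2\rangle^{\gamma/2}\langle\xi_1+\xi_2\rangle^{9/20},\tag{3.1.4}$$

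$$\|Q(f_0,f_1,f_2)\|_W\le C\|f_0\|_{H^1(\mathbb R)}\|f_1\|_{H^{\gamma/2}(\mathbb R)}\|f_2\|_{H^{\gamma/2}(\mathbb R)}.\tag{3.1.5}$$

**Proof:** Since $q(\xi,-\xi)=e_\xi$, the first bound follows from Lemma 2.2.1(ii).

For the second, suppose $|\xi_1|\ge|\xi_2|$ and put $\eta=\xi_1+\xi_2$. Taking $\xi=\xi_1$ in (3.1.3) and using $|\eta|\le2|\xi_1|$, we obtain $\|q\|_W\le C\langle\xi_1\rangle^\gamma\langle\eta\rangle^{1/4}$. Now use $\langle\xi_1\rangle\le2\langle\xi_2\rangle\langle\eta\rangle$ and $1/4+\gamma/2\le9/20$.

The third bound follows from (3.1.2), (3.1.4) and the Cauchy–Schwarz inequality, because $\int\langle\eta\rangle^{9/20}|\tilde f_0|\le C\|f_0\|_{H^1}$. ■

For a control $u$ with $\int u=0$ and primitive $\Omega$, we abbreviate

$$Q(u)\triangleq Q(2e^{t-T}\Omega,u,u)=\int_0^Te^{t-T}V'(t)\beta_u(t)\,dt.$$

## 3.2 THE REMAINDER

Let $\mathcal E(x^0,u)$ denote the state of (2.1.1) at time $T$, starting from $x^0$. The free evolution $x^0\mapsto\mathcal E(x^0,0)$ is a bounded linear operator on $X$.

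**Theorem 3.2.1:** Let $x^0\in X$, and let $u\in L^2(0,T)$ satisfy $\int u=0$. Then, coordinate by coordinate,

$$\mathcal E(x^0,u)=\mathcal E(x^0,0)+Lu-(0,J^2Q(u),0)+\mathcal R,$$

where $\mathcal R\in X$ and

$$\|\mathcal R\|_X\le C\|\Omega\|_\infty\|u\|_2\,Y,\qquad Y\triangleq\|x^0\|_X+\|\Omega\|_\infty+\sup_t\|\beta_u(t)\|_R.\tag{3.2.1}$$

Here $C$ also depends on an upper bound for $\|u\|_2$.

**Proof:** We use throughout that $\|V\|_\infty+\|V'\|_2\le C\|\Omega\|_\infty\|u\|_2$.

Set $z\triangleq\alpha-g^2V\beta$. Since $V(0)=V(T)=0$, the variables $z$ and $\alpha$ agree at both ends. From (2.1.3) and $g^2(\rho-r)=g$,

$$z'=-rz+u-g^2V'\beta+Vg\alpha-g^2Vu-g^2V^2y,\tag{3.2.2}$$

$$\beta(t)=e^{-\rho t}\beta^0+\beta_u(t)+\beta^*(t),\qquad\beta^*(t)\triangleq\int_0^te^{-\rho(t-\tau)}Vy\,d\tau.\tag{3.2.3}$$

Substitute $\alpha=z+g^2V\beta$ and $y=g(\alpha-\beta)$. Since $g^2R\subset J^2R\subset S^\flat$, we obtain a linear Volterra system for $(z,\beta)\in C([0,T];S^\flat\times R)$ with integrable coefficients. Its solution agrees coordinatewise with that of (2.1.3).

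An integration by parts bounds $\int_0^te^{-r(t-\tau)}u\,d\tau$ in $S$ by $C\|\Omega\|_\infty$. Gronwall's inequality then yields

$$\|\alpha(t)\|_{S^\flat}+\|\beta(t)\|_R+\|y(t)\|_{JR_1}\le CY.\tag{3.2.4}$$

*Fast part.* Write $\rho y(t)$ as a scalar function plus an $R$-valued function. Apply the bound following (3.1.1) to the first and the contraction property to the second. This gives

$$\|\beta^*(t)\|_{JR}\le C\|V\|_\infty Y,\tag{3.2.5}$$

which suffices in both cases.

*Slow part.* By (2.2.1) and (3.2.4), the last three terms of (3.2.2) belong to $L^1(0,T;S)$ and obey the bound (3.2.1). The remaining nonlinear contribution to $z(T)$ is

$$-J^2\int_0^T(1+k_2)^2e^{-r(T-t)}V'\beta\,dt.$$

The sequence $(1+k_2)^2e^{-r(T-t)}-e^{t-T}$ is bounded in $JR_1$. Replacing the factor by $e^{t-T}$ therefore causes an error in $J^3R\subset S$ which obeys (3.2.1).

Now insert (3.2.3). The term $\beta_u$ gives $-J^2Q(u)$. The term $\beta^*$ is covered by (3.2.5) and $JR\subset W$. The first term gives $-J^2$ times

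$$\beta^0\int_0^Te^{t-T}V'(t)e^{-\rho t}dt\in F\cdot R\subset W,$$

whose norm is at most $C\|x^0\|_X\|V'\|_2$.

*Low part.* The angle depends linearly on $u$. For $n\le n_0$, integration by parts and Gronwall's inequality give $\|y_n\|_\infty\le CY$. The term $Vy_n$ thus contributes at most $C\|V\|_\infty Y$. ■

**Corollary 3.2.2:** If $x^0\in X_{\rm I}$, $u\in L^2(0,T)$ and $\int u=0$, then $\mathcal E(x^0,u)\in X_{\rm I}$.

**Proof:** Combine Theorem 3.2.1 with (3.1.5) for $\gamma=0$. ■

# CHAPTER 4. CONSTRUCTION OF THE CONTROLS

## 4.1 PRELIMINARIES

We fix a nonzero function $\chi\ge0$, supported in a compact subinterval of $(0,T)$ of length at most one, with the Gevrey bounds

$$\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{5/4},\qquad j\ge0.\tag{4.1.1}$$

The sign and the short support of $\chi$ imply that $\hat\chi(\zeta)\ne0$ for $|\operatorname{Im}\zeta|\le1$.

**Lemma 4.1.1:** Let $s_i$ be complex numbers for which $\epsilon\triangleq\sum|s_i|^{4/5}$ is sufficiently small. Then $\phi\triangleq\prod_i(1+s_i\partial_t)\chi$ is well defined and vanishes outside the support of $\chi$. Moreover,

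$$\hat\phi(\zeta)=\hat\chi(\zeta)\prod_i(1-s_i\zeta),\qquad\|(\phi-\chi)^{(j)}\|_\infty\le\epsilon\,C^{j+1}(j!)^{5/4}.$$

**Proof:** The $k$th elementary symmetric function of the $|s_i|^{4/5}$ is at most $\epsilon^k/k!$. Hence that of the $|s_i|$ is at most $(\epsilon^k/k!)^{5/4}$. Expand the product in powers of $\partial_t$, and use (4.1.1) together with $(j+k)!\le2^{j+k}j!\,k!$. The terms with $k\ge1$ are dominated by a geometric series with ratio $C\epsilon^{5/4}$. ■

Apply the lemma to a tail of the sequence $1/\rho_n$, and then apply the finitely many remaining factors. We obtain a real function $\psi_0$, with bounds of the form (4.1.1), such that

$$\hat\psi_0(\zeta)=\hat\chi(\zeta)\prod_{n>n_0}(1-\zeta/\rho_n).$$

Let $Z_0$ be the list consisting of $0$, taken twice, and the roots of $\zeta^2-\lambda_n\zeta+\lambda_n$ for $n\le n_0$. Different $n$ give different roots, and they all lie on $|\zeta-1|=1$ or in $[3/2,3]$. Hence $\hat\psi_0\neq0$ on $Z_0$.

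In the linear model started from zero, the pair $(x_{\rm low}(T),\Omega(T))$ and the values of $\hat u$ on $Z_0$ determine each other. At a double point, the values include the first derivative.

We now choose the frequencies. Let $N$ be a large integer. For each integer $j\ge N^{2/3}$, choose

$$\xi_j\in N(20\mathbb Z+5),\qquad|\xi_j-j^3|\le10N.$$

For large $N$ these numbers are distinct, comparable to $j^3$, and at least $N^2/2$. For a real sequence $\nu=(\nu_j)$, we put

$$|\nu|\triangleq\sum_j|\nu_j|\xi_j^\gamma,\qquad e(\nu)\triangleq\sum_j\nu_je_{\xi_j}\in W.$$

Constants do not depend on $N$, and $o(\cdot)$ refers to $N\to\infty$.

## 4.2 THE LINEAR PART

We use a theorem of Schwartz [Sch.1]; see also [Bor.1]. If the $\rho_n$ are distinct and positive and $\sum1/\rho_n<\infty$, then the norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on the span of the functions $e^{-\rho_ns}$.

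**Lemma 4.2.1:** For every $x\in X$ there is $v\in U$, with $\|v\|_U\le C\|x\|_X$, such that $Lv$ and $x$ have the same low and fast parts.

**Proof:** By Schwartz's theorem and the Riesz representation theorem, each real element of $R$ equals $\hat v(\rho)$ for some real $v\in L^2(0,T)$. Adding $P(-\partial_t)\psi_0$, with a real polynomial $P$, adjusts the values on $Z_0$ and leaves $\hat v(\rho)$ unchanged. This settles Case I.

In Case II, first find $v_1$ with $\hat v_1(\rho)=-\rho\beta$ and $\int v_1=0$. Take its primitive and adjust the values on $Z_0$ as before. In both cases the bound follows from the open mapping theorem. ■

**Lemma 4.2.2:** There is a constant $C_1$ such that, for large $N$, every $x\in X$ can be written

$$x=Lv+(0,J^2e(\nu),0),\qquad\|v\|_U\le\exp(N^{3/5})\|x\|_X,\qquad|\nu|\le C_1\|x\|_X.$$

**Proof:** It is enough to obtain such a representation with half these bounds and an error of norm at most $\|x\|_X/2$, since we can then iterate. By Lemma 4.2.1, we need only approximate states $(0,\alpha,0)$ with relative error $o(1)$. Write

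$$\alpha=c_0+c_1J+c_2J^2+J^2\int_{[0,\infty)}e_\xi\,d\mu(\xi),$$

with real $c_i$ and $\mu$ whose norms are bounded by $C\|\alpha\|_S$.

*Step 1: High frequencies.* For $\xi\ge N^2$, the nearest $\xi_j$ is within $C\xi^{2/3}$. Lemma 2.2.1(ii) gives $\|e_\xi-e_{\xi_j}\|_W\le C\xi^{\gamma-1/12}$. Moving this part of $\mu$ to the points $\xi_j$ produces $\nu$, with $|\nu|\le C\|\alpha\|_S$ and relative error $o(1)$.

It remains to approximate the sequences $G(\rho)$, uniformly, where $G(s)$ is one of

$$1,\qquad s^{-1},\qquad s^{-2},\qquad\frac{s^{-3}}{1+\xi^2s^{-2}}\quad(0\le\xi\le N^2).$$

*Step 2: Interpolation.* Let $\psi\triangleq\prod_{\sigma\in Z_0}(\partial_t+\sigma)\psi_0$. For a real polynomial $P$, the control $v=P(-\partial_t)\psi$ belongs to $U$, and

$$Lv=(0,P(r)\hat\psi(r),0).$$

The function $\hat\psi$ has no zero on the segment $D_0\triangleq[1,r_{n_0+1}]$. We use the change of variable $\zeta=s/(s-1)$, which sends $\rho_n$ to $r_n$ and satisfies $1/s=1-1/\zeta$.

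On the $cN^{-2}$-neighborhood of $D_0$, with $c$ small, we have $|\xi\operatorname{Im}(1/s)|\le1/2$. Hence $\Phi(\zeta)\triangleq G(s)/\hat\psi(\zeta)$ is analytic and uniformly bounded there. Let $D$ be the neighborhood of half that radius, which is convex. By Cauchy's estimates and the Hermite–Genocchi formula, divided differences of $\Phi$ of order $k$ at points of $D$ are at most $C(C_2N^2)^k$.

Fix a large constant $C_3\ge2eC_2$. Only $O(N^{1/2})$ of the $\rho_n$ are below $2C_3N^2$. We may therefore choose $M\in[C_3N^2,2C_3N^2]$ at distance at least $1/2$ from all of them.

Put $\ell\triangleq\lceil N^{11/20}\rceil$. Let $P$ be the Hermite interpolation polynomial of $\Phi$ at the point 1, taken $\ell+5$ times, and at the points $r_n$ with $\rho_n<M$. It is real, has degree at most $2\ell$, and depends continuously on $\xi$. Newton's formula and the Gevrey bounds for $\psi$ give

$$\|v\|_U\le\exp(C\ell\log N)=o(\exp(N^{3/5})).$$

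*Step 3: The error.* The function $E(s)\triangleq G(s)-P(\zeta)\hat\psi(\zeta)$ vanishes at every $\rho_n<M$. For $\operatorname{Re}s\ge M$ we have $|\zeta-1|\le2/|s|\le2/M$, so $\zeta\in D$ and $|\zeta-r_n|\le1$. The remainder in Newton's formula gives

$$|E(s)|\le C|s|^{-5}(2/M)^\ell(C_2N^2)^{\ell+CN^{1/2}}\le|s|^{-5}\exp(-\ell+CN^{1/2}\log N).$$

By Lemma 2.2.2(i),

$$\|E(\rho)\|_S\le\exp(-\ell+CN^{1/2}\log N)=o(1).$$

Superposing these controls with the weights $c_i$ and $d\mu$ completes the proof. ■

## 4.3 THE OSCILLATING PART

We next produce $e(\nu)$ by the cubic term. Put $d\triangleq\lceil N^{3/4}\rceil$. Let $Z$ be the list consisting of $Z_0$, all the $\rho_n$, and the point 1 taken $d$ times. For real $\omega$ with $|\omega|\ge N$, define

$$\chi_\omega\triangleq\prod_{\sigma\in Z}\Big(1+\frac{\partial_t}{\sigma+i\omega}\Big)\chi.$$

Define $\chi_\omega^*$ in the same way with one copy of $\sigma=0$ omitted. We have

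$$\sum_{\sigma\in Z}|\sigma+i\omega|^{-4/5}\le C(d+|\omega|^{1/4})|\omega|^{-4/5}\le CN^{-1/20}.$$

Lemma 4.1.1 therefore applies for large $N$ and gives three properties.

(a) $\chi_\omega$ and $\chi_\omega^*$ tend to $\chi$ in $C^8$, uniformly in $\omega$. In particular, their Fourier transforms are bounded by $C\langle\eta\rangle^{-8}$.

(b) For $f=\chi_\omega e^{i\omega t}$, the function $\hat f$ vanishes on $Z$, with multiplicities.

(c) The primitive of $\chi_\omega e^{i\omega t}$ is $\chi^*_\omega e^{i\omega t}/(i\omega)$.

Let $\Xi$ be the set of frequencies $\pm N$, $\pm\xi_j$, $\pm(\xi_j+N)$. For $|\nu|\le1$, define the real control

$$h_\nu\triangleq\sum_{\omega\in\Xi}p_\omega\chi_\omega e^{i\omega t},$$

where

$$p_N=-i,\qquad p_{\xi_j}=|\nu_j|^{1/2},\qquad p_{\xi_j+N}=\operatorname{sgn}(\nu_j)|\nu_j|^{1/2},\qquad p_{-\omega}=\overline{p_\omega}.$$

Finally, let $c_\chi\triangleq8\int_0^Te^{t-T}\chi^3dt>0$.

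**Lemma 4.3.1:** The control $h=h_\nu$ has $\int h=0$. For large $N$, uniformly in $|\nu|\le1$, it has the following properties.

(i) $\|h\|_2\le C$ and $\|h\|_{H^{\gamma/2}}\le CN^{\gamma/2}$. In Case II, $h$ is continuous and $\|h\|_\infty\le C$.

(ii) The primitive of $h$ is $O(1/N)$, and $\sup_t\|\beta_h(t)\|_R=o(1)$.

(iii) $\|Lh\|_X\le\exp(-N^{3/4})$.

(iv) $\|Q(h)+c_\chi N^{-1}e(\nu)\|_W=o(1/N)$.

**Proof:** We have

$$\sum|p_\omega|^2\le C,\qquad\sum|p_\omega|^2|\omega|^\gamma\le CN^\gamma,\qquad\sum_{\omega\in\Xi}|\omega|^{-3/4}=o(1).\tag{4.3.1}$$

(i) By (a) and the Cauchy–Schwarz inequality, $|\tilde h(\xi)|^2\le C\sum|p_\omega|^2\langle\xi-\omega\rangle^{-8}$. This gives the first two bounds and shows that $p\mapsto h$ is bounded from $\ell^2$ to $L^2$. Then (b) gives $\int h=0$. In Case II the series converges uniformly, since

$$\sum|\nu_j|^{1/2}\le|\nu|^{1/2}\Big(\sum\xi_j^{-2/5}\Big)^{1/2}\le C.$$

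(ii) By (c), the primitive is at most $C\sum|p_\omega/\omega|\le C/N$. By (3.1.1), (a) and Lemma 2.2.1(i),

$$\|\beta_h(t)\|_R\le C\sum|p_\omega||\omega|^{-3/8},$$

which is $o(1)$ by (4.3.1).

(iii) By (b), the low and fast parts of $Lh$ vanish, and $\hat h$ has a zero of order at least $d$ at 1. Hence

$$\hat h(r)=\sum_{k\ge d}\frac{(1-r)^k}{k!}\int_0^T(T-t)^ke^{t-T}h(t)\,dt.$$

Its norm in $S$ is at most $\sum_{k\ge d}C^{k+1}/k!\le e^{-d}$ for large $N$.

(iv) Each coordinate of $Q$ is continuous on $L^\infty\times L^2\times L^2$. Therefore

$$Q(h)=\sum_{\omega_0,\omega_1,\omega_2\in\Xi}\frac{p_{\omega_0}p_{\omega_1}p_{\omega_2}}{i\omega_0}\,Q_{\omega_0\omega_1\omega_2},$$

where

$$Q_{\omega_0\omega_1\omega_2}\triangleq Q\big(2e^{t-T}\chi^*_{\omega_0}e^{i\omega_0t},\ \chi_{\omega_1}e^{i\omega_1t},\ \chi_{\omega_2}e^{i\omega_2t}\big).$$

Put $\Delta\triangleq\omega_0+\omega_1+\omega_2\in N\mathbb Z$. In (3.1.2), write the three Fourier arguments as $\omega_i+\eta_i$, so that $\eta_0+\eta_1+\eta_2=-\Delta$. The envelopes contribute at most $C\prod\langle\eta_i\rangle^{-8}$, and $\langle\Delta\rangle\le C\prod\langle\eta_i\rangle$. Thus (3.1.4) gives

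$$\|Q_{\omega_0\omega_1\omega_2}\|_W\le C\langle\Delta\rangle^{-3}|\omega_0|^{9/20}|\omega_1\omega_2|^{\gamma/2}.\tag{4.3.2}$$

*Terms with $\Delta\ne0$.* Fix $\omega_0$ and $\Delta$, and apply the Cauchy–Schwarz inequality to the sum over $\omega_1+\omega_2=\Delta-\omega_0$. By (4.3.1), these terms contribute at most

$$C\Big(\sum_{\Delta\in N\mathbb Z\setminus\{0\}}|\Delta|^{-3}\Big)\Big(\sum|p_\omega||\omega|^{-11/20}\Big)\Big(\sum|p_\omega|^2|\omega|^\gamma\Big)\le CN^{\gamma-3}=o(1/N).$$

*Terms with $\Delta=0$.* The numbers $\omega/N$ are congruent to $\pm1,\pm5,\pm6$ modulo 20. Three such residues sum to zero only for $\pm(1,5,-6)$, in some order. So the triple is a permutation of $\pm(N,\xi_j,-\xi_j-N)$.

By (4.3.2), the permutations with $|\omega_0|\ne N$ contribute at most

$$C\sum_j|\nu_j|\xi_j^{\gamma-11/20}\le CN^{-11/10}=o(1/N).$$

For each $j$ there remain four ordered triples, with $\omega_0=\pm N$. Each has coefficient $-\nu_j/N$. By (3.1.3), replacing $q$ by $e_{\xi_j}$ in (3.1.2) causes an error of at most

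$$CN\xi_j^{\gamma-3/4}\le CN^{-1/2}\xi_j^\gamma.$$

After this replacement, the integral equals $e_{\xi_j}$ times

$$\int_0^T2e^{t-T}\chi^*_{\omega_0}\chi_{\omega_1}\chi_{\omega_2}\,dt=c_\chi/4+o(1).$$

Summing over $j$ proves (iv). ■

# CHAPTER 5. EXACT CONTROLLABILITY

## 5.1 SHORT MANEUVERS

We use the Kakutani–Fan theorem [Fan.1]. It states that a set-valued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

**Theorem 5.1.1:** (Small-Time Local Exact Controllability.) Suppose that Assumption 2.1.1 holds, and let $X$ be $X_{\rm I}$ or $X_{\rm II}$. For every $T>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and

$$\|x^0\|_X,\ \|x^1\|_X\le\varepsilon^3/|\log\varepsilon|^2,$$

then some control with $\int u=0$ and $\|u\|_2\le\varepsilon$ steers (2.1.1) from $x^0$ to $x^1$ in time $T$. When $X=X_{\rm II}$, this control is also continuous, vanishes at $0$ and $T$, and satisfies $\|u\|_\infty\le\varepsilon$.

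**Proof:** For large $N$, define

$$a\triangleq\exp(-N^{2/3}),\qquad\delta\triangleq c_\chi a^3/N,\qquad\mathcal K\triangleq\{(v,\nu)\mid\|v\|_U\le a^2,\ |\nu|\le1\}.$$

With each $k=(v,\nu)\in\mathcal K$ we associate

$$u_k\triangleq v+ah_\nu,\qquad\Lambda k\triangleq Lv+\delta\,(0,J^2e(\nu),0).$$

Since $\delta\exp(N^{3/5})=o(a^2)$, Lemma 4.2.2 shows that $\Lambda\mathcal K$ contains the ball of radius $\delta/C_1$ about zero in $X$.

*Step 1: Approximation.* Suppose that $\|x^0\|_X\le\delta$, and apply Theorem 3.2.1 to $u_k$. By Lemma 4.3.1(i) and (ii),

$$\|u_k\|_2\le Ca,\qquad\|\Omega\|_\infty\le Ca/N,\qquad Y=o(a).$$

Hence $\|\mathcal R\|_X=o(\delta)$. Part (iii) of that lemma gives $\|aLh_\nu\|_X=o(\delta)$. By (3.1.5), the terms of $Q(u_k)$ which contain $v$ have norm at most $Ca^4N^\gamma=o(\delta)$ in $W$. Part (iv) now yields

$$\|\mathcal E(x^0,u_k)-\mathcal E(x^0,0)-\Lambda k\|_X=o(\delta),\tag{5.1.1}$$

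uniformly in $k$ and $x^0$.

*Step 2: Fixed point.* By (5.1.1), there is $c\in(0,1)$ such that, for large $N$ and $\|x^0\|_X,\|x^1\|_X\le c\delta$, the set

$$\Gamma(k)\triangleq\{k'\in\mathcal K\mid\Lambda k'=\Lambda k+x^1-\mathcal E(x^0,u_k)\}$$

is nonempty for every $k\in\mathcal K$. It is convex because $\Lambda$ is linear.

Give $\mathcal K$ the weak topology in $v$ and the topology of coordinatewise convergence in $\nu$. It is then convex, compact and metrizable. Each coordinate of $\Lambda k$ is continuous, because the $n$th coordinate of $e_{\xi_j}$ is summable in $j$.

The coefficients $p_\omega$ are continuous in $\nu$ and bounded in $\ell^2$. So $k\mapsto u_k$ is continuous into weak $L^2$. By weak continuity, each coordinate of $\mathcal E(x^0,u_k)$ is continuous. Thus $\Gamma$ has closed graph, and it has a fixed point $k$. At this point $\mathcal E(x^0,u_k)=x^1$.

*Step 3: Choice of $N$.* We have $\|u_k\|_2\le C_4a$, and in Case II also $\|u_k\|_\infty\le C_4a$. Let $N$ be the least integer with $C_4a\le\varepsilon$. Then $a\ge\varepsilon/C$ and $N\le C|\log\varepsilon|^{3/2}$. Hence $c\delta\ge\varepsilon^3/|\log\varepsilon|^2$ for small $\varepsilon$. ■

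By Corollary 3.2.2, no space larger than $X_{\rm I}$ can be used in this theorem. The exponent is also sharp.

**Theorem 5.1.2:** For $\varepsilon\le1$, the set $\{\mathcal E(0,u)\mid\|u\|_2\le\varepsilon,\ \int u=0\}$ contains no ball of $X_{\rm I}$ of radius greater than $C\varepsilon^3$.

**Proof:** The operator $u\mapsto\hat u(r)$ is compact from $L^2$ to $S$, because its kernel $e^{-r(T-t)}$ is continuous in $S$. By Theorem 3.2.1 and (3.1.5), the slow parts of the states in question lie within $C\varepsilon^3$ of a compact set. Since $S$ is infinite dimensional, Riesz's lemma gives the result. ■

## 5.2 LONG MANEUVERS

**Theorem 5.2.1:** Suppose that Assumption 2.1.1 holds. Let $\theta\in\mathbb R$ and $u_{\max}>0$.

(i) Every state in $X_{\rm I}$ can be steered to rest at the angle $\theta$, in finite time, by a square integrable control.

(ii) Every state in $X_{\rm II}$ can be so steered by a continuous control with $|u|\le u_{\max}$. This includes every rest state, and every state with stationary hub and finitely many nonzero modes.

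**Proof:** The system is invariant under translations of $\Theta$, so we may assume $\Theta(0)=0$. First use $u=0$. The low modes decay exponentially. The slow and fast parts tend to zero in $S$ and $F$ by Lemma 2.2.2(ii), since $S$ and $R$ are algebras.

After a finite time, Theorem 5.1.1 with $T=1$ and a small $\varepsilon\le u_{\max}$ brings the system to rest. The same theorem gives a rest-to-rest turn through $\theta/k$ when the integer $k$ is large. Repeat that turn $k$ times. ■

**Theorem 5.2.2:** (Static Deformations.) Suppose that Assumption 2.1.1 holds and that $\kappa=1$. Let $w(0)=w^0\in D(A^{1/2})$, $w'(0)=0$ and $\Omega(0)=0$. A square integrable control can bring (2.1.1) to rest in finite time if and only if there are real numbers $c_1,c_2,c_3$ and a finite real measure $\mu$ such that

$$\frac{\langle w^0,\varphi_n\rangle}{b_n}=\frac{c_1}{\rho_n}+\frac{c_2}{\rho_n^2}+\frac{c_3}{\rho_n^3}+\frac1{\rho_n^2}\int\frac{d\mu(\xi)}{\rho_n^2+\xi^2},\qquad n>n_0.\tag{5.2.1}$$

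**Proof:** We work in Case I. The initial data satisfy $\alpha^0=\rho y(0)$ and $\beta^0=rJ\alpha^0$, and (5.2.1) says that $\alpha^0\in S$. If this holds, the initial state belongs to $X_{\rm I}$ and Theorem 5.2.1 applies.

Conversely, suppose that $u$ brings the system to rest at time $T$. With $u$ fixed, (2.1.3) is affine and does not couple different indices. Therefore

$$0=\alpha(T)=\alpha^{(0)}+p\,\alpha^0,$$

where $\alpha^{(0)}$ and $\alpha^{(0)}+p$ are the final slow parts for the data $(\alpha,\beta)=(0,0)$ and $(1,rJ)$. Both belong to $S$ by Corollary 3.2.2.

For these two solutions, (3.2.4) shows that $y_n\to0$ uniformly in time. The first equation of (2.1.3) then gives $p_n\to e^{-T}$. Hence $1-e^Tp\in JR_1$, and so

$$p=e^{-T}(1-G(\rho)),$$

with $G$ analytic and $|G(\zeta)|\le C/|\zeta|$ on $\operatorname{Re}\zeta\ge1$. Here $C$ depends on $u$.

Choose $M$ as in Lemma 2.2.2(i), so large that $|G|\le1/2$ on $\operatorname{Re}\zeta\ge M$. Apply that lemma to a constant multiple of the last term in

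$$\frac1{1-G}=1+G+\dots+G^4+\frac{G^5}{1-G}.$$

It follows that $1/p_n$ agrees with an element of $S$ for all large $n$. The same is then true of $\alpha_n^0=-\alpha^{(0)}_n/p_n$. Since $S$ contains the finitely supported sequences, $\alpha^0\in S$. ■

## 5.3 MINIMUM TIME

Fix $\theta\ne0$ and $u_{\max}>0$, and start from rest with $\Theta(0)=0$. For $n\le\infty$ and $\eta\ge0$, let $T_{n,\eta}$ be the infimum of the times $T$ for which a measurable control with $|u|\le u_{\max}$ achieves

$$|\Theta(T)-\theta|^2+\Omega(T)^2+\sum_{k\le n}b_k^2\big(\lambda_ky_k(T)^2+y_k'(T)^2\big)\le\eta.$$

The exact slewing problem has the value $T^*\triangleq T_{\infty,0}$.

**Theorem 5.3.1:** Suppose that Assumption 2.1.1 holds, and let $n\to\infty$ and $\eta\to0$.

(i) For (2.1.1), the time $T^*$ is finite and attained, and $T_{n,\eta}\to T^*$.

(ii) For the linear model, $T_{n,\eta}\to\infty$.

**Proof:** In either model, suppose that $T_{n,\eta}\to\bar T<\infty$ along a sequence. Choose feasible controls whose durations tend to $\bar T$, and extend them by zero. A subsequence converges weakly to a control with $|u|\le u_{\max}$. By weak continuity, this control performs the exact maneuver in time $\bar T$.

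For the linear model this contradicts Lemma 2.1.2, which proves (ii).

For (2.1.1), Theorem 5.2.1(ii) gives $T_{n,\eta}\le T^*<\infty$, and the preceding argument gives $T^*\le\bar T$. This proves convergence. The same argument with $(n,\eta)=(\infty,0)$ shows that $T^*$ is attained. ■

# CHAPTER 6. CONCLUSION

The linear and nonlinear models agree to first order near rest, but only the nonlinear one can be slewed exactly. Its slow modes are controlled by the interaction of the three frequencies $N$, $\xi_j$ and $\xi_j+N$ in the motion of the hub.

Rest-to-rest slewing with bounded torque remains possible when the reaction of the beam on the hub is included. With total rigid inertia $I_0$, the torque is then

$$\frac d{dt}\big[(I_0+\|w\|^2)\Omega+\langle b,w'\rangle\big].$$

During one small turn from rest, (2.1.3) and Gronwall's inequality give $|\alpha_n|+\rho_n|\beta_n|\le C\|u\|_\infty$. By (2.1.2), the quantities $y_n$, $y_n'$ and $y_n''$ are then at most $C\|u\|_\infty$, uniformly in $n$. Since $b\in H$, the torque obeys a bound of the same form.

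Three questions are not settled here.

(1) Can a large angle be achieved in arbitrarily short time when the torque is unbounded?

(2) Do the results persist with geometric stiffening [Sim.1], which couples the modes?

(3) Can the controls be computed efficiently? Our proof establishes their existence by a fixed point theorem and gives no practical estimate of $T^*$.

# APPENDIX. TRANSCRIPTION OF THE BEAM

Let $H$ be the $L^2$ space of the measure $m\,dx+m_0\delta_l$ on $[0,l]$, and let $b(x)=x$. Let $A$ be the operator associated with the form $EI\int_0^l(\varphi'')^2$ on

$$\{\varphi\in H^2(0,l)\mid\varphi(0)=\varphi'(0)=0\}.$$

Then $A$ is positive and self-adjoint with compact inverse, and (1.1.1) takes the form (2.1.1).

**Lemma A.1:** These data satisfy Assumption 2.1.1.

**Proof:** An eigenfunction satisfies

$$EI\varphi''''=\lambda m\varphi,\qquad\varphi''(l)=0,\qquad-EI\varphi'''(l)=\lambda m_0\varphi(l).$$

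Suppose that $\varphi''(0)=0$. Then $\varphi$ is a multiple of $\sinh kx-\sin kx$, where $k^4=\lambda m/EI$ and $k>0$. Since $\sinh kl+\sin kl>0$, the condition $\varphi''(l)=0$ forces $\varphi=0$.

Thus $\varphi''(0)\ne0$ for every eigenfunction, and every eigenvalue is simple. Integration by parts gives

$$\lambda\langle b,\varphi\rangle=EI\Big(\int_0^lx\varphi''''dx-l\varphi'''(l)\Big)=EI\varphi''(0)\ne0.$$

Finally, the condition $\varphi(l)=0$ defines a subspace of codimension one in the form domain. This subspace is contained in $H^2\cap H^1_0$, the form domain of the hinged beam. The min-max principle gives $\lambda_{n+1}\ge(EI/m)(n\pi/l)^4$. ■
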